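\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Games}{\mathsf{Game}_M}
\newcommand{\id}{\mathrm{id}}
\newcommand{\now}{\mathrm{now}}
\newcommand{\ltr}{\mathrm{ltr}}
\newcommand{\hd}{\mathrm{hd}}
\newcommand{\tl}{\mathrm{tl}}
\newcommand{\unf}{\mathrm{unf}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\seq}{\mathrm{seq}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Efin}{E_{\mathrm{fin}}}
\newcommand{\PP}{\mathbb{P}}
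\newcommand{\RR}{\mathbb{R}}
\newcommand{\bra}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{Iterated Open Games with State, Coutility and Discrete Chance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Open games are a compositional model of economic games. Ghani, Kupke, Lambert and Nordvall Forsberg obtained the infinite iteration of an open game as a final coalgebra, provided that the game is deterministic, has no state and has trivial coutility. We prove finality for deterministic games with an arbitrary state set and an arbitrary coutility function. Subject to measurability conditions, the theorem also covers games with discrete chance, countably many moves and coutilities in a compact convex subset of $\RR^d$. The key is to let each strategy of the iterated game carry its own solution of the coutility equation. For deterministic games we determine exactly when this extra component is redundant. We also show that the final sequence converges in $\omega+\omega$ steps, and that this bound is optimal.
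\end{abstract}

\end{frontmatter}

\section{Introduction}

An infinitely repeated game consists of one round followed by the infinitely repeated game. In a compositional theory one would like to take this observation as the definition, so that the strategies, plays and equilibria of the infinite game are all derived from those of a single round. Open games \citep{GHWZ} are such a theory. An open game receives a state and produces a move. In the opposite direction, it receives a utility and passes a coutility back to whatever was played before it. \citet{GKLN18} introduced a functor $F_\G$ that puts one round of $\G$ in front of a game, and proved that the infinite iteration of $\G$ is the final $F_\G$-coalgebra.

Their theorem requires $\G$ to be deterministic, to have a single state, and to pass its utility back unchanged. They leave state and coutility as open problems. All three restrictions matter: state lets one round change the rules of the next, coutility lets a round add its own payoff to a discounted continuation, and mixed strategies need chance. The obstacle they identify is coutility. What the infinite game passes back must equal what the first round passes back when it is fed the coutility of the remaining rounds, and this equation can have many solutions or none.

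We do not try to select a solution. A strategy of our iterated game is a history-dependent plan \emph{together with} a solution of the equation for that plan, and this turns out to be what finality demands. Our results are as follows.
\begin{itemize}
\item The functor $F_\G$ has an explicit final coalgebra for \emph{every} open game $\G:(X,S)\to(Y\times X,S)$, among the games with state set $X$, coutility set $S$ and any fixed utility set (Theorem~\ref{thm:main}). The type of $\G$ is the one needed for $F_\G$ to be an endofunctor. The same theorem covers countably supported randomisation in each round, provided that $Y$ is countable, $S\subseteq\RR^d$ is compact and convex, and the measurability conditions of Assumption~\ref{ass} hold. The theorem of \citet{GKLN18} is a special case.
\item For deterministic games, plans alone suffice as strategies if and only if the coutility equation has exactly one solution along every run (Theorem~\ref{thm:threads}). The same holds with chance if there are enough pure strategies. For such games with finitely many states and steps, and affine coutility on a convex body, the condition is equivalent to discounting in suitable norms (Corollary~\ref{cor:discount}).
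\item The iterated game is in general not the limit of its finite approximants. Under the assumptions of the main theorem, the final sequence of $F_\G$ reaches it in $\omega+\omega$ steps. No smaller ordinal suffices, even without state, coutility or chance (Theorem~\ref{thm:sequence}).
\end{itemize}
As an application, the equilibria of the final coalgebra are the subgame perfect ones for stochastic games with countable action sets and bounded discounted or lower semicontinuous payoffs (Theorem~\ref{thm:spe}).

\paragraph{Related Work}
The closest work is \citet{GKLN18}, and our treatment of equilibria in the finality proof follows their post-fixpoint argument. We know of no earlier finality theorem for open games with non-trivial coutility or with chance. Our deterministic morphisms are those of \citet[Def.~19]{GKLN20} that fix states, utilities and coutilities. \citet{Hedges} studies a different, contravariant notion. Probabilistic and Bayesian open games are due to \citet{GKLN20} and \citet{BHZ}. Our model of chance differs from both, because it has to accommodate measures on infinite plays. \citet{HRS} express value iteration by composing optics, while \citet{AW} and \citet{CGKLN} treat infinite extensive form games coalgebraically.

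Several ideas come from elsewhere. Attaching continuation values to histories is familiar from \citet{APS}. Unique solvability of a value equation is an instance of corecursivity of an algebra \citep{CUV}, a viewpoint applied to Markov decision processes by \citet{FHM}. With chance, our coutility equation is a distributional Bellman equation \citep{BDM}. The ordinal $\omega+\omega$ is known from the final sequences of finitary set functors \citep{Worrell}, and \citet{HKC} study final sequences of coinductive predicates.

\paragraph{Structure of the paper}
Section~\ref{sec:prelim} recalls open games and fixes notation for chance. Section~\ref{sec:cells} defines the category of games and the functor $F_\G$, and Section~\ref{sec:final} proves the main theorem. Sections~\ref{sec:posed}, \ref{sec:sequence} and~\ref{sec:spe} treat well-posedness, the final sequence and subgame perfection. Section~\ref{sec:concl} concludes, and three proofs are placed in the appendix.

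\section{Preliminaries}\label{sec:prelim}

We use open games in the form given by \citet{GKLN18}.

\begin{definition}[Open Game]
An \emph{open game} $\G:(X,S)\to(Y,R)$ between pairs of sets has a set $\Sigma_\G$ of strategies, a play function $P_\G:\Sigma_\G\times X\to Y$, a coutility function $C_\G:\Sigma_\G\times X\times R\to S$, and a set of equilibria $E_\G(x,k)\subseteq\Sigma_\G$ for each $x\in X$ and $k:Y\to R$.
\end{definition}

The composite $\HH\circ\G$ has strategies $\Sigma_\G\times\Sigma_\HH$. It composes plays forwards and coutilities backwards. A pair $(s,\sigma)$ is an equilibrium for $(x,k)$ when
\[
s\in E_\G\big(x,\ y\mapsto C_\HH(\sigma,y,k(P_\HH(\sigma,y)))\big)
\]
and $\sigma\in E_\HH(P_\G(s',x),k)$ for all $s'\in\Sigma_\G$.

For $\HH:(X,S)\to(Z,R)$, the conditioned game $Y\to\HH$ has type $(Y\times X,S)\to(Y\times Z,R)$ and strategies $f:Y\to\Sigma_\HH$. In state $(y,x)$ it copies $y$ to its output and behaves like $f(y)$ in state $x$. The strategy $f$ is an equilibrium for $((y,x),k)$ when $f(y')\in E_\HH(x,k(y',-))$ for all $y'\in Y$.

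We treat two settings at once, using the following vocabulary.
\begin{itemize}
\item In the \emph{stochastic setting}, a \emph{space} is a measurable space and a \emph{map} is a measurable function. We write $TZ$ for the set of probability measures on a space $Z$, and $Tg$ for pushforward along a map $g$. We write $\Delta A$ for the set of countably supported probability distributions on a set $A$.
\item In the \emph{deterministic setting}, a space is any set and a map is any function. The sets $TZ$ and $\Delta A$ contain only point masses, which we identify with points. Every weighted sum then has one term, and every integral is an evaluation.
\end{itemize}
Statements apply to both settings unless we say otherwise. We need two standard results, which are trivial in the deterministic setting.

\begin{fact}\label{fact}
Let $W_0\leftarrow W_1\leftarrow\cdots$ be a sequence of spaces and maps, with limit $W$. In the stochastic setting, assume that the $W_n$ are standard Borel, so that $W$ is too.
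\begin{enumerate}[(i)]
\item Every compatible sequence $\nu_n\in TW_n$ is the sequence of images of exactly one $\nu\in TW$.
\item A bijective map from $W$ to a space (standard Borel, in the stochastic setting) has a map as its inverse.
\end{enumerate}
\end{fact}

Part (i) is the Daniell--Kolmogorov extension theorem \citep[Thm.~6.14]{Kallenberg}, applied to the laws that the $\nu_n$ induce on $W_0\times\dots\times W_n$. Part (ii) is the Lusin--Souslin theorem \citep[Cor.~15.2]{Kechris}.

We write $Y^*$ for the finite words over $Y$, $\epsilon$ for the empty word and $Y^\omega$ for the streams $z_0z_1\cdots$. The map $\pi_n:Y^\omega\to Y^n$ keeps the first $n$ letters, and $\bra{\hd,\tl}:Y^\omega\to Y\times Y^\omega$ splits off the first one.

\section{2-Cells and Games with Coutility}\label{sec:cells}

Fix a set $X$ of states and spaces $R$ and $S$ of utilities and coutilities. A round produces a move, a next state, and a function that turns the coutility of the later rounds into its own. We package these together, so that they can be drawn jointly at random.

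\begin{definition}[Stage Game]
A \emph{stage game} $\G$ consists of sets $Y$ and $\Sigma$, a function
\[
L_\G:\Sigma\times X\to\Delta(Y\times X\times S^S),
\]
and a set $E_\G(x,w)\subseteq\Sigma$ for each $x\in X$ and each function $w:Y\times X\to S$. A \emph{step at $x$} is a triple $e=(y_e,x_e,c_e)$ that has positive weight in $L_\G(s,x)$ for some $s\in\Sigma$.
\end{definition}

A deterministic stage game is exactly an open game $(X,S)\to(Y\times X,S)$, through $L_\G(s,x)=(P_\G(s,x),C_\G(s,x,-))$. We fix a stage game $\G$ and make the following assumption throughout.

\begin{assumption}\label{ass}
We are given a space $M$ of functions $R\to S$ such that $\hat c_e(m)=c_e\circ m$ defines a map $M\to M$ for every step $e$. In the stochastic setting, moreover, $Y$ is countable and discrete, $S$ is a compact convex subset of $\RR^d$ with its Borel sets, $M$ is standard Borel, and evaluation $M\times R\to S$ is measurable.
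\end{assumption}

The space $M$ lists the coutility functions that games may use. In the deterministic setting $M=S^R$ always qualifies, so the assumption places no restriction on $\G$. In the stochastic setting the constant functions qualify whenever the $c_e$ are Borel. The space of all continuous functions qualifies whenever $R$ is compact metric and the $c_e$ are continuous.

For $\mu\in T(Z\times M)$ let $\overline\mu\in TM$ be its marginal. For maps $g:Z\to Z'$ and $k:Z\to R$ put
\[
g_*\mu=T(g\times\id_M)(\mu),\qquad \val(\mu,k)=\int m(k(z))\,d\mu(z,m)\in S.
\]
For every map $k':Z'\to R$ we then have
\begin{equation}\label{eq:val}
\overline{g_*\mu}=\overline\mu,\qquad \val(g_*\mu,k')=\val(\mu,k'\circ g).
\end{equation}

\begin{definition}\label{def:game}
A \emph{game} $\HH$ consists of a space $Z_\HH$ of moves, a set $\Sigma_\HH$ of strategies, a function $L_\HH:\Sigma_\HH\times X\to T(Z_\HH\times M)$, and a set $E_\HH(x,k)\subseteq\Sigma_\HH$ for each $x\in X$ and each map $k:Z_\HH\to R$.

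A \emph{morphism} $\alpha:\HH\to\HH'$ is a function $\alpha_\Sigma:\Sigma_\HH\to\Sigma_{\HH'}$ together with a map $\alpha_Z:Z_\HH\to Z_{\HH'}$ such that, for all $\sigma$, $x$ and maps $k:Z_{\HH'}\to R$,
\begin{enumerate}
\item[(L)] $(\alpha_Z)_*L_\HH(\sigma,x)=L_{\HH'}(\alpha_\Sigma\sigma,x)$, and
\item[(E)] $\sigma\in E_\HH(x,k\circ\alpha_Z)$ implies $\alpha_\Sigma\sigma\in E_{\HH'}(x,k)$.
\end{enumerate}
Morphisms compose componentwise, giving a category $\Games$.
\end{definition}

In the deterministic setting with $M=S^R$, the objects are all open games $(X,S)\to(Z,R)$, and (L) says that play and coutility are preserved. With $X=1$, $S=R$ and $M=\{\id\}$ we get the category $2\mathsf{Open}_R$ of \citet{GKLN18}.

Next we put a round in front of a game. From now on, an expression in square brackets denotes a family indexed by $(y,x')\in Y\times X$. Given $s\in\Sigma$, $x\in X$ and $\lambda_{y,x'}\in T(Z\times M)$, define an element of $T((Y\times Z)\times M)$ by
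\[
\seq_{s,x}[\lambda_{y,x'}]=\sum_e L_\G(s,x)(e)\cdot T\iota_e(\lambda_{y_e,x_e}),
\]
where $e$ ranges over the support and $\iota_e(z,m)=((y_e,z),c_e\circ m)$. Pushforward commutes with weighted sums. Hence, for every map $g:Z\to Z'$,
\begin{align}
(\id_Y\times g)_*\,\seq_{s,x}[\lambda_{y,x'}]&=\seq_{s,x}[g_*\lambda_{y,x'}],\label{eq:nat}\\
\overline{\seq_{s,x}[\lambda_{y,x'}]}&=\sum_e L_\G(s,x)(e)\cdot T\hat c_e(\overline{\lambda_{y_e,x_e}}).\label{eq:marg}
\end{align}

Conventions differ over which continuations must be in equilibrium. We therefore fix arbitrary sets $N(s,x)\subseteq Y\times X$ of continuations to be tested. The \emph{standard choice} is $N(s,x)=Y\times\{x_e\mid e\text{ is a step at }x\}$.

\begin{definition}\label{def:F}
The game $F_\G\HH$ has moves $Y\times Z_\HH$, strategies $\Sigma\times\Sigma_\HH^Y$, and
\[
L_{F_\G\HH}((s,f),x)=\seq_{s,x}[L_\HH(f(y),x')].
\]
We put $(s,f)\in E_{F_\G\HH}(x,k)$ if and only if
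\begin{enumerate}[(a)]
\item $s\in E_\G\big(x,[\val(L_\HH(f(y),x'),k(y,-))]\big)$, and
\item $f(y)\in E_\HH(x',k(y,-))$ for all $(y,x')\in N(s,x)$.
\end{enumerate}
\end{definition}

In the deterministic setting with the standard choice of $N$, the definitions of Section~\ref{sec:prelim} give $F_\G\HH=(Y\to\HH)\circ\G$.

\begin{prop}
$F_\G$ is an endofunctor of $\Games$, where $(F_\G\alpha)_\Sigma(s,f)=(s,\alpha_\Sigma\circ f)$ and $(F_\G\alpha)_Z=\id_Y\times\alpha_Z$.
\end{prop}
\begin{proof}
Let $\alpha:\HH\to\HH'$. Condition (L) for $F_\G\alpha$ follows from \eqref{eq:nat} and (L) for $\alpha$. For (E), note that \eqref{eq:val} and (L) give
\[
\val(L_\HH(f(y),x'),k(y,-)\circ\alpha_Z)=\val(L_{\HH'}(\alpha_\Sigma f(y),x'),k(y,-)).
\]
So clause (a) is the same statement in both games, and clause (b) is preserved by (E) for $\alpha$. Identities and composites are clearly preserved.
\end{proof}

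\section{The iterated game and its universal property}\label{sec:final}

\subsection{Construction of the iterated game}

\begin{definition}
A \emph{plan} is a function $\tau:Y^*\to\Sigma$, and a \emph{position} is a pair $(h,x)\in Y^*\times X$. A \emph{valuation} of $\tau$ assigns to each position an element $v_{h,x}\in TM$, subject to the \emph{coutility equation}
\begin{equation}\label{eq:V}
v_{h,x}=\sum_e L_\G(\tau(h),x)(e)\cdot T\hat c_e(v_{hy_e,x_e}).
\end{equation}
We call such a pair $a=(\tau,v)$ a \emph{valued plan}, and write $\Sigma_\omega$ for the set of valued plans.
\end{definition}

In the deterministic setting, \eqref{eq:V} reads $v_{h,x}(r)=C_\G(\tau(h),x,v_{hy,x'}(r))$, where $(y,x')=P_\G(\tau(h),x)$.

For $h\in Y^*$, the shifted valued plan $a^h=(\tau^h,v^h)$ is given by $\tau^h(h')=\tau(hh')$ and $v^h_{h',x}=v_{hh',x}$. Similarly, $k^h(z)=k(hz)$ for $k:Y^\omega\to R$. We first show that a valued plan determines play and coutility jointly.

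\begin{lemma}\label{lem:ext}
For each valued plan $a=(\tau,v)$ there is exactly one family $\mu_{h,x}\in T(Y^\omega\times M)$ such that, at all positions, $\overline{\mu_{h,x}}=v_{h,x}$ and
\begin{equation}\label{eq:mu}
\bra{\hd,\tl}_*\,\mu_{h,x}=\seq_{\tau(h),x}[\mu_{hy,x'}].
\end{equation}
\end{lemma}
\begin{proof}
Identify $Y^0\times M$ with $M$, and $Y^{n+1}$ with $Y\times Y^n$. Define $\lambda^n_{h,x}\in T(Y^n\times M)$ by
\[
\lambda^0_{h,x}=v_{h,x},\qquad \lambda^{n+1}_{h,x}=\seq_{\tau(h),x}[\lambda^n_{hy,x'}].
\]
Let $t_n:Y^{n+1}\to Y^n$ delete the last letter. Then $(t_n)_*\lambda^{n+1}_{h,x}=\lambda^n_{h,x}$ at all positions. For $n=0$ this is \eqref{eq:marg} combined with \eqref{eq:V}. The induction step is \eqref{eq:nat}, since $t_{n+1}=\id_Y\times t_n$. By Fact~\ref{fact}(i) there is a unique $\mu_{h,x}$ with $(\pi_n)_*\mu_{h,x}=\lambda^n_{h,x}$ for all $n$. Its marginal is $v_{h,x}$.

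We have $\pi_{n+1}=(\id_Y\times\pi_n)\circ\bra{\hd,\tl}$. By \eqref{eq:nat}, both sides of \eqref{eq:mu} therefore have image $\lambda^{n+1}_{h,x}$ under $(\id_Y\times\pi_n)_*$. As this holds for all $n$, they are equal. Conversely, if a family has marginals $v$ and satisfies \eqref{eq:mu}, the same two identities show by induction that its image under $(\pi_n)_*$ is $\lambda^n$. So it is the family just constructed.
\end{proof}

We write $\mu^a$ for this family and put $L_\omega(a,x)=\mu^a_{\epsilon,x}$. By uniqueness, $L_\omega(a^h,x)=\mu^a_{h,x}$.

\begin{definition}\label{def:omega}
Let $a=(\tau,v)$ be a valued plan and $k:Y^\omega\to R$ a map. We say that $a$ is \emph{locally optimal at $(h,x)$} for $k$ if
\[
\tau(h)\in E_\G\big(x,[\val(\mu^a_{hy,x'},k^{hy})]\big).
\]
The positions \emph{tested from $x_0$} form the least set that contains $(\epsilon,x_0)$, and that contains $(hy,x')$ whenever it contains $(h,x)$ and $(y,x')\in N(\tau(h),x)$. Let $E_\omega(x_0,k)$ consist of the valued plans that are locally optimal at every position tested from $x_0$. The \emph{iterated game} is $\G_\omega=(Y^\omega,\Sigma_\omega,L_\omega,E_\omega)$.
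\end{definition}

It will help to vary the last component. A \emph{predicate} $\Gamma$ assigns a subset $\Gamma(x,k)\subseteq\Sigma_\omega$ to each state $x$ and map $k:Y^\omega\to R$. Predicates are ordered by pointwise inclusion, with greatest element $\top$. Put $\G(\Gamma)=(Y^\omega,\Sigma_\omega,L_\omega,\Gamma)$. Define a monotone operator $\Phi$ by letting $a\in\Phi\Gamma(x,k)$ if and only if $a$ is locally optimal at $(\epsilon,x)$ and $a^y\in\Gamma(x',k^y)$ for all $(y,x')\in N(\tau(\epsilon),x)$.

\begin{lemma}\label{lem:phi}
We have $a\in\Phi^n\Gamma(x_0,k)$ if and only if, for all $(h,x)$ tested from $x_0$,
\begin{itemize}
\item $a$ is locally optimal at $(h,x)$ when $|h|<n$, and
\item $a^h\in\Gamma(x,k^h)$ when $|h|=n$.
\end{itemize}
Moreover $E_\omega=\bigcap_n\Phi^n\top=\Phi E_\omega$, and $\Gamma\le\Phi\Gamma$ implies $\Gamma\le E_\omega$.
\end{lemma}
\begin{proof}
A position $(yh,x)$ is tested for $a$ from $x_0$ exactly when $(h,x)$ is tested for $a^y$ from some $x'$ with $(y,x')\in N(\tau(\epsilon),x_0)$. Also, $a$ is locally optimal at $(yh,x)$ for $k$ exactly when $a^y$ is locally optimal at $(h,x)$ for $k^y$. These two observations give $\Phi E_\omega=E_\omega$, and they give the first claim by induction on $n$. Taking $\Gamma=\top$ yields $E_\omega=\bigcap_n\Phi^n\top$. Finally, if $\Gamma\le\Phi\Gamma$ then $\Gamma\le\Phi^n\Gamma\le\Phi^n\top$ for all $n$.
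\end{proof}

For $a=(\tau,v)$ put $\now(a)=\tau(\epsilon)$ and $\ltr(a)(y)=a^y$. The next proposition is proved in the appendix.

\begin{prop}\label{prop:zeta}
For every predicate $\Gamma$, the pair $\zeta=(\bra{\now,\ltr},\bra{\hd,\tl})$ is an isomorphism $\G(\Phi\Gamma)\to F_\G(\G(\Gamma))$. In particular, $\zeta$ makes $\G_\omega$ an $F_\G$-coalgebra.
\end{prop}

\subsection{Finality}

Let $\gamma=(\bra{\now_\HH,\ltr_\HH},\bra{\hd_\HH,\tl_\HH}):\HH\to F_\G\HH$ be any coalgebra. For $\sigma\in\Sigma_\HH$ define $\sigma^\epsilon=\sigma$ and $\sigma^{hy}=\ltr_\HH(\sigma^h)(y)$. We unfold moves by $\unf_Z(z)=(\hd_\HH(\tl_\HH^{\,n}z))_{n\ge0}$. This is a map because each coordinate is, and it is the only function with
\begin{equation}\label{eq:stream}
\bra{\hd,\tl}\circ\unf_Z=(\id_Y\times\unf_Z)\circ\bra{\hd_\HH,\tl_\HH}.
\end{equation}
We unfold strategies by $\unf_\Sigma(\sigma)=(\tau,v)$, where
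\[
\tau(h)=\now_\HH(\sigma^h),\qquad v_{h,x}=\overline{L_\HH(\sigma^h,x)}.
\]
Thus the coalgebra itself supplies the solution of the coutility equation, as the next lemma confirms.

\begin{lemma}\label{lem:L}
For each $\sigma\in\Sigma_\HH$, the pair $a=\unf_\Sigma(\sigma)$ is a valued plan. It satisfies $a^y=\unf_\Sigma(\sigma^y)$ and $\mu^a_{h,x}=(\unf_Z)_*L_\HH(\sigma^h,x)$.
\end{lemma}
\begin{proof}
Condition (L) for $\gamma$, at the strategy $\sigma^h$, says that
\[
\bra{\hd_\HH,\tl_\HH}_*L_\HH(\sigma^h,x)=\seq_{\tau(h),x}[L_\HH(\sigma^{hy},x')].
\]
Taking marginals and using \eqref{eq:marg} gives \eqref{eq:V}, so $a$ is a valued plan. Now apply $(\id_Y\times\unf_Z)_*$ to the same equation. By \eqref{eq:stream} and \eqref{eq:nat}, the family $(\unf_Z)_*L_\HH(\sigma^h,x)$ satisfies \eqref{eq:mu}. Its marginals are $v$, so it equals $\mu^a$ by Lemma~\ref{lem:ext}. The claim about $a^y$ holds because $(\sigma^y)^h=\sigma^{yh}$.
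\end{proof}

\begin{lemma}\label{lem:E}
If $\sigma\in E_\HH(x,k\circ\unf_Z)$, then $\unf_\Sigma(\sigma)\in E_\omega(x,k)$.
\end{lemma}
\begin{proof}
Let $\Gamma(x,k)$ be the image of $E_\HH(x,k\circ\unf_Z)$ under $\unf_\Sigma$. By Lemma~\ref{lem:phi} it is enough to show $\Gamma\le\Phi\Gamma$. So let $\sigma\in E_\HH(x,k\circ\unf_Z)$ and $a=\unf_\Sigma(\sigma)$.

Define the map $k^\sharp(y,z)=k^y(\unf_Z(z))$. By \eqref{eq:stream} we have $k\circ\unf_Z=k^\sharp\circ\bra{\hd_\HH,\tl_\HH}$, so (E) for $\gamma$ gives
\[
(\now_\HH(\sigma),\ y\mapsto\sigma^y)\in E_{F_\G\HH}(x,k^\sharp).
\]
By \eqref{eq:val} and Lemma~\ref{lem:L},
\[
\val(L_\HH(\sigma^y,x'),k^y\circ\unf_Z)=\val(\mu^a_{y,x'},k^y).
\]
Hence clause (a) of Definition~\ref{def:F} says that $a$ is locally optimal at $(\epsilon,x)$. Clause (b) says that $\sigma^y\in E_\HH(x',k^y\circ\unf_Z)$ for all $(y,x')\in N(\now(a),x)$, and for these pairs we get $a^y=\unf_\Sigma(\sigma^y)\in\Gamma(x',k^y)$. Thus $a\in\Phi\Gamma(x,k)$.
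\end{proof}

Our main theorem follows.

\begin{theorem}\label{thm:main}
Let $\G$ be a deterministic or stochastic stage game satisfying Assumption~\ref{ass}. For every choice of $N$, the coalgebra $(\G_\omega,\zeta)$ is a final $F_\G$-coalgebra in $\Games$.

In particular, for every open game $\G:(X,S)\to(Y\times X,S)$ and every set $R$, the functor $\HH\mapsto(Y\to\HH)\circ\G$ has a final coalgebra among all open games $(X,S)\to(Z,R)$, with $Z$ varying.
\end{theorem}
\begin{proof}
Let $(\HH,\gamma)$ be a coalgebra. The pair $(\unf_\Sigma,\unf_Z)$ satisfies (L) by Lemma~\ref{lem:L} and (E) by Lemma~\ref{lem:E}. It commutes with the coalgebra structures by \eqref{eq:stream} and the equations $\now(\unf_\Sigma\sigma)=\now_\HH(\sigma)$ and $(\unf_\Sigma\sigma)^y=\unf_\Sigma(\sigma^y)$.

Let $\alpha:\HH\to\G_\omega$ be any coalgebra morphism. Then $\alpha_Z$ satisfies \eqref{eq:stream}, so $\alpha_Z=\unf_Z$. Write $\alpha_\Sigma(\sigma)=(\tau,v)$. Induction on $h$ gives $(\alpha_\Sigma\sigma)^h=\alpha_\Sigma(\sigma^h)$. Therefore $\tau(h)=\now(\alpha_\Sigma(\sigma^h))=\now_\HH(\sigma^h)$. By (L) and \eqref{eq:val},
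\[
v_{h,x}=\overline{L_\omega(\alpha_\Sigma(\sigma^h),x)}=\overline{L_\HH(\sigma^h,x)}.
\]
So $\alpha_\Sigma=\unf_\Sigma$. For the last sentence of the theorem, take $M=S^R$ and the standard choice of $N$.
\end{proof}

To recover the theorem of \citet{GKLN18}, work deterministically with $X=1$, $S=R$, all $c_e=\id$, $M=\{\id\}$ and the standard $N$. Each plan then has one valuation, \eqref{eq:mu} is their definition of the play function, and $\Phi$ is their operator on predicates.

\section{Well-Posedness and Discounting}\label{sec:posed}

One might expect the strategies of an iterated game to be just the plans. Call $\G$ \emph{well-posed} (over $M$) if every plan has exactly one valuation. This is precisely the case in which the expectation can be met.

\begin{prop}\label{prop:posed}
$F_\G$ has a final coalgebra whose strategies are the plans, with structure $\tau\mapsto(\tau(\epsilon),y\mapsto\tau^y)$ on strategies, if and only if $\G$ is well-posed.
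\end{prop}
\begin{proof}
If $\G$ is well-posed, transport $\G_\omega$ along the bijection $(\tau,v)\mapsto\tau$. Conversely, the unfolding from such a final coalgebra to $\G_\omega$ is an isomorphism, and the plan underlying $\unf_\Sigma(\tau)$ is $\tau$. So $(\tau,v)\mapsto\tau$ is the inverse of a bijection.
\end{proof}

Well-posedness can be tested one play at a time. A \emph{run} from $x_0$ is a sequence $\rho=e_0e_1\cdots$ in which $e_n$ is a step at $x_n$ and $x_{n+1}=x_{e_n}$. A \emph{thread} of $\rho$ is a sequence $m_0,m_1,\dots$ in $M$ with $m_n=c_{e_n}\circ m_{n+1}$ for all $n$.

Call $s\in\Sigma$ \emph{pure} if $L_\G(s,x)$ is a point mass for every $x$. We say that $\G$ has \emph{enough pure strategies} if, for every step $e$ at any state $x$, some pure $s$ has $L_\G(s,x)$ concentrated at $e$. This is automatic in the deterministic setting.

Given a plan $\tau$ and a position $p$, let $\Omega^n_p$ be the set of sequences of $n$ steps that have positive probability when $\tau$ is followed from $p$. This set is countable. Its limit $\Omega_p$ over $n$ is a space of runs, and Fact~\ref{fact}(i) provides the law $\PP_p\in T\Omega_p$ of the run.

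\begin{theorem}\label{thm:threads}
\leavevmode
\begin{enumerate}[(i)]
\item Suppose that every run $\rho$ has exactly one thread, and let $\theta(\rho)$ be its first entry. Then $\G$ is well-posed. Moreover, for each valued plan $a$, the measure $\mu^a_p$ is the image of $\PP_p$ under $\rho\mapsto(y_{e_0}y_{e_1}\cdots,\theta(\rho))$.
\item If $\G$ is well-posed and has enough pure strategies, then every run has exactly one thread.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Fix a plan $\tau$. For each position $p$, consider the spaces $W^n_p=\Omega^n_p\times M$ with connecting maps
\[
(e_0\cdots e_n,\ m)\mapsto(e_0\cdots e_{n-1},\ c_{e_n}\circ m).
\]
Their limit $W_p$ consists of the runs in $\Omega_p$ equipped with a thread. By hypothesis the projection $W_p\to\Omega_p$ is bijective, so $\theta$ is a map on $\Omega_p$ by Fact~\ref{fact}(ii).

The tail of a thread is a thread, so $\theta(e\rho)=c_e\circ\theta(\rho)$. Conditioning on the first step now shows that the image measures in the statement satisfy \eqref{eq:mu}. By \eqref{eq:marg} their marginals $T\theta(\PP_p)$ form a valuation of $\tau$. By Lemma~\ref{lem:ext} the image measures are the associated family $\mu$.

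Let $v$ be any valuation of $\tau$. Define $\nu_n\in TW^n_p$ by following $\tau$ from $p$ for $n$ steps, and then drawing $m$ from $v$ at the position reached. By \eqref{eq:V} the $\nu_n$ are compatible, so they come from some $\nu\in TW_p$. The image of $\nu$ in $\Omega_p$ is $\PP_p$, since the two have the same image in each $\Omega^n_p$. The projection $W_p\to W^0_p=M$ factors as $W_p\to\Omega_p$ followed by $\theta$. Hence $v_p=\nu_0=T\theta(\PP_p)$, which proves uniqueness.

(ii) Let $e_0e_1\cdots$ be a run with states $x_n$. Choose pure strategies $s_n$ with $L_\G(s_n,x_n)$ concentrated at $e_n$, and put $\tau(h)=s_{|h|}$. Under $\tau$, each position $p$ takes a single step $e(p)$ to a single successor $p^+$, and \eqref{eq:V} reads $v_p=T\hat c_{e(p)}(v_{p^+})$.

Let $p_n=(y_{e_0}\cdots y_{e_{n-1}},x_n)$, so that $p_n^+=p_{n+1}$. Let $Q$ be the set of positions that reach some $p_n$ by taking successors finitely often. Then $p\in Q$ if and only if $p^+\in Q$. So \eqref{eq:V} splits into independent systems on $Q$ and on its complement. The whole system has exactly one solution, and hence so does the system on $Q$.

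Restriction to the $p_n$ is a bijection from solutions on $Q$ to sequences $\nu_n\in TM$ with $\nu_n=T\hat c_{e_n}(\nu_{n+1})$. Indeed, the other values are obtained uniquely by recursion on the number of steps needed to reach some $p_n$. By Fact~\ref{fact}(i), such sequences correspond to the elements of $T\Theta$, where $\Theta$ is the space of threads of the run. Thus $T\Theta$ is a singleton. The empty space carries no probability measure, and distinct threads give distinct point masses. So $\Theta$ is a singleton.
\end{proof}

\begin{example}
Let $X=1$. When $R=1$ we identify $M$ with a subset of $S$. The first three examples are deterministic, with $\Sigma\neq\emptyset$.
\begin{enumerate}[(i)]
\item Let $R=1$, $M=S=\mathbb N$ and $c_e(r)=r+1$. There are no valuations, so $\Sigma_\omega$ is empty. By finality, no coalgebra has a strategy.
\item Let $R=1$, $M=S=\RR$ and $c_e(r)=(1-\beta)u_e+\beta r$, where $0<\beta<1$ and $u_e\in[0,1]$. The threads are $m_n=(1-\beta)\sum_j\beta^ju_{e_{n+j}}+t\beta^{-n}$ with $t\in\RR$. Over $M=[0,1]$ only $t=0$ remains, and the game becomes well-posed.
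\item Let $S=R$ and $c_e=\id$. The threads are the constant sequences in $M$. If $|R|\ge2$, the game is therefore not well-posed over $R^R$. So the iteration of \citet{GKLN18} ceases to be final once games with arbitrary coutility are admitted.
\item Let $Y=\Sigma=R=1$, $S=[0,1]$ and $M=\{0,1\}$. Let $c_e(r)$ be $r$ or $1-r$, each with probability $\frac12$. Every run has two threads, but \eqref{eq:V} holds exactly when each $v_p$ is uniform. So Theorem~\ref{thm:threads}(ii) needs its hypothesis on pure strategies. This is the phenomenon of Tsirelson's equation \citep{Yor}.
\end{enumerate}
\end{example}

For affine coutility, the criterion says that some form of discounting is necessary as well as sufficient.

\begin{cor}\label{cor:discount}
Let $R=1$, and let $M=S\subseteq\RR^d$ be compact and convex with non-empty interior. Suppose that $\G$ has finitely many states and steps and enough pure strategies, and that each $c_e$ is affine with linear part $A_e$. Then $\G$ is well-posed if and only if there are $\beta<1$ and norms $\|\cdot\|_x$ on $\RR^d$, one for each state, such that
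\[
\|A_er\|_x\le\beta\,\|r\|_{x_e}\qquad\text{for every step $e$ at $x$ and all $r\in\RR^d$.}
\]
\end{cor}

The proof is in the appendix. Its passage from threads to norms uses the construction of \citet{RS}. For a single state, that passage is essentially the characterisation of hyperbolic affine function systems by \citet{ABVW}.

\section{The Final Sequence}\label{sec:sequence}

The category $\Games$ has a terminal object $\K_0$. It has one move and strategies $w\in(TM)^X$, with $L_{\K_0}(w,x)=w(x)$, and every strategy is an equilibrium. Condition (L) forces a morphism $\HH\to\K_0$ to send $\sigma$ to $x\mapsto\overline{L_\HH(\sigma,x)}$, and this does define a morphism.

The \emph{final sequence} continues by $\K_{\xi+1}=F_\G\K_\xi$, and by taking limits at limit ordinals. It \emph{converges at} $\xi$ if the connecting morphism $\K_{\xi+1}\to\K_\xi$ is invertible. In that case it also converges at all later ordinals.

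Call $k:Y^\omega\to R$ \emph{finitary} if $k=k'\circ\pi_n$ for some $n$ and some map $k'$. Put $\Efin(x,k)=E_\omega(x,k)$ if $k$ is finitary, and $\Efin(x,k)=\Sigma_\omega$ otherwise. The next lemma, proved in the appendix, says that the finite stages determine everything about $\G_\omega$ except its equilibria for non-finitary utilities.

\begin{lemma}\label{lem:limit}
The limit $\K_\omega$ exists and is $\G(\Efin)$. The connecting morphism $F_\G\K_\omega\to\K_\omega$ has the same components as $\zeta^{-1}$.
\end{lemma}

\begin{theorem}\label{thm:sequence}
Under Assumption~\ref{ass}, the final sequence of $F_\G$ converges at $\omega+\omega$, and $\K_{\omega+\omega}\cong\G_\omega$. There is a deterministic game with one state, two moves and trivial coutility for which it converges at no smaller ordinal.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:limit}, Proposition~\ref{prop:zeta} and induction, we may identify $\K_{\omega+n}$ with $\G(\Phi^n\Efin)$ so that all connecting morphisms between these games have identity components. All legs of a cone over this chain have the same components. The limit is therefore $\G(\bigcap_n\Phi^n\Efin)$.

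Since $E_\omega\le\Efin\le\top$, Lemma~\ref{lem:phi} gives $E_\omega\le\Phi^n\Efin\le\Phi^n\top$, so the intersection is $E_\omega$. Hence $\K_{\omega+\omega}\cong\G_\omega$. Under the same identification, the next connecting morphism $\G(\Phi E_\omega)\to\G(E_\omega)$ has identity components. It is invertible because $\Phi E_\omega=E_\omega$.

For the lower bound take $X=1$, $Y=\Sigma=R=S=\{0,1\}$, $M=\{\id\}$ and the standard $N$. Let the strategy $s$ play the move $s$ with coutility $\id$, and let $E_\G(x,w)$ be the set of maximisers of $w$. Let $a$ be the plan that always plays $0$, with its only valuation. Given $n\geq0$, define
\[
k(z)=\begin{cases}z_n&\text{if $z$ contains finitely many $1$s,}\\ 1-z_n&\text{otherwise.}\end{cases}
\]
After a history $h$, the move $y$ has value $k(hy00\cdots)$. This is $0$ when $|h|<n$, so $a$ is locally optimal there. When $|h|=n$, the function $k^h$ is not finitary. By Lemma~\ref{lem:phi}, $a\in\Phi^n\Efin(x,k)$. However, when $|h|=n$ the move $y$ has value $y$, so $a$ is not locally optimal and $a\notin\Phi^{n+1}\Efin(x,k)$.

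An inverse of $\K_{\omega+n+1}\to\K_{\omega+n}$ would have identity components, and would thus violate (E). So the sequence converges at no $\omega+n$, and consequently at no finite ordinal either.
\end{proof}

\section{Subgame Perfection}\label{sec:spe}

We finish by identifying $E_\omega$ for concrete games. Take a finite set $I$ of players with non-empty countable action sets $B_i$. For each state $x$ and action profile $b\in\prod_iB_i$, take a transition $q(x,b)\in\Delta(Y\times X)$. Let $S=[0,1]^I$, and define $c_{x,b}:S\to S$ by
\[
c_{x,b}(r)_i=u_i(x,b)+\beta_i(x,b)\,r_i,\qquad u_i,\beta_i\ge0,\quad u_i+\beta_i\le1.
\]

These data give a stage game with $\Sigma=\prod_i(X\to\Delta B_i)$. To sample $L_\G(s,x)$, draw the $b_i$ independently from $s_i(x)$, draw $(y,x')$ from $q(x,b)$, and return $(y,x',c_{x,b})$. Let $s\in E_\G(x,w)$ when $(s_i(x))_i$ is a Nash equilibrium, with deviations in $\Delta B_i$, for the payoffs
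\begin{equation}\label{eq:oneshot}
b\mapsto\sum_{y,x'}q(x,b)(y,x')\cdot c_{x,b}(w(y,x')).
\end{equation}
We assume that $N(s,x)$ contains $(y_e,x_e)$ for every step $e$ at $x$, as the standard choice does.

Suppose that every run has exactly one thread, so that we may identify plans with valued plans. For a map $k:Y^\omega\to R$, the \emph{payoff} of a run $\rho=e_0e_1\cdots$ after a history $h$ is
\[
U^h(\rho)=\theta(\rho)\big(k(hy_{e_0}y_{e_1}\cdots)\big)\in S.
\]
A \emph{deviation} of player $i$ at a position chooses an element of $\Delta B_i$ in every round, depending on all actions, moves and states since that position. The other players keep to the plan. We give the runs from each state the product of the discrete topologies.

\begin{theorem}\label{thm:spe}
For the stage game above, suppose that every run has exactly one thread and that each coordinate of each $U^h$ is lower semicontinuous. Then $\tau\in E_\omega(x_0,k)$ if and only if, at every position tested from $x_0$, no player has a deviation that increases their expected payoff.
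\end{theorem}

The proof is the classical one-deviation argument \citep{Blackwell}. For the role of lower semicontinuity see \citet{AR}, and for a coalgebraic version under continuity at infinity see \citet{CGKLN}.

\begin{proof}
By Theorem~\ref{thm:threads}(i), $\val(\mu_{h,x},k^h)$ is the expectation of $U^h$ when $\tau$ is followed from $(h,x)$. We have $U^h(e\rho)=c_e(U^{hy_e}(\rho))$, and $c_e$ is affine. So for $w=[\val(\mu_{hy,x'},k^{hy})]$, formula \eqref{eq:oneshot} is the expected payoff of playing $b$ at $(h,x)$ and following $\tau$ afterwards. Local optimality at $(h,x)$ therefore says that nobody gains by deviating in the first round only. This proves the ``if'' direction.

Conversely, let $\tau\in E_\omega(x_0,k)$, and let $\eta$ be a deviation of player $i$ at a tested position $(h,x)$. Let $\eta_n$ follow $\eta$ for $n$ rounds and then return to $\tau$. Write $J$ for the expected payoff of $i$.

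The first $n$ rounds have the same law under $\eta_n$ and $\eta_{n+1}$, and they end at a tested position $(h',x')$. Conditionally on these rounds, the payoff of $i$ is a non-decreasing affine function of $U_i^{h'}$, and $\eta_{n+1}$ differs from $\eta_n$ by a one-round deviation at $(h',x')$. Local optimality gives $J(\eta_{n+1})\le J(\eta_n)$. Hence $J(\eta_n)\le J(\eta_0)$ for all $n$.

The laws $\PP^\eta$ and $\PP^{\eta_n}$ of the run agree on events determined by the first $n$ steps. Every open set $O$ of runs is an increasing union of such events, so $\PP^\eta(O)\le\liminf_n\PP^{\eta_n}(O)$. Apply this to the open sets $\{U^h_i>t\}$ and integrate over $t\in[0,1]$. Fatou's lemma gives $J(\eta)\le\liminf_nJ(\eta_n)\le J(\eta_0)$, and $\eta_0$ simply follows $\tau$.
\end{proof}

The hypotheses hold in two familiar cases.
\begin{itemize}
\item Let $R=1$, $M=S$ and $\sup_{i,x,b}\beta_i(x,b)<1$. The $c_e$ are uniform contractions, so each run has one thread. The payoff is the discounted sum of the $u_i$, which is continuous.
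\item Let $R=S$, $M=\{\id\}$, $u_i=0$ and $\beta_i=1$. The payoff is given by $k$, which may be any function with lower semicontinuous coordinates.
\end{itemize}
Suppose that the move $y$ records $(x,b)$, and that $N(s,x)$ consists exactly of the pairs $(y_e,x_e)$ for steps $e$ at $x$. The tested positions are then the feasible histories of the game started at $x_0$, and Theorem~\ref{thm:spe} describes its subgame perfect equilibria in the usual sense. These are in behavioural strategies in the stochastic setting, and in pure strategies in the deterministic one. The standard choice of $N$ may test infeasible histories as well.

\section{Conclusions and Future Work}\label{sec:concl}

Infinite iteration has a final coalgebra semantics for deterministic open games with any state set and coutility function, and for games with discrete chance under Assumption~\ref{ass}. Solvability of the coutility equation does not affect whether the final coalgebra exists. It determines what the strategies are.

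Two limitations suggest further work. First, each round of a stochastic game randomises over countably many steps. Continuous transitions would require a measurable structure on strategies, and the beliefs of Bayesian open games would require richer contexts. Second, Theorem~\ref{thm:spe} fails without semicontinuity. If a single player earns $1$ for choosing the move $1$ infinitely often and $0$ otherwise, then always choosing $0$ is locally optimal everywhere but is not optimal. A universal property for subgame perfection under all Borel payoffs will need more structure than we have used.

\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:zeta}]
The map $\bra{\hd,\tl}$ is an isomorphism of spaces. The function $\bra{\now,\ltr}$ is a bijection: a strategy $s$ and valued plans $(a^y)_{y\in Y}$ specify a plan and a solution of \eqref{eq:V} at all non-empty histories, and \eqref{eq:V} at $\epsilon$ then defines the values $v_{\epsilon,x}$ uniquely.

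Condition (L) for $\zeta$ is \eqref{eq:mu} at $h=\epsilon$, because $L_\omega(a^y,x')=\mu^a_{y,x'}$. Condition (L) for $\zeta^{-1}$ follows by pushing forward along $\bra{\hd,\tl}^{-1}$.

Let $k':Y\times Y^\omega\to R$ be a map and put $k=k'\circ\bra{\hd,\tl}$, so that $k^y=k'(y,-)$. Clauses (a) and (b) of Definition~\ref{def:F}, for $\bra{\now,\ltr}(a)$ and $(x,k')$, are then exactly the two clauses defining $a\in\Phi\Gamma(x,k)$. This gives (E) for both $\zeta$ and $\zeta^{-1}$. The last claim follows from $\Phi E_\omega=E_\omega$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:discount}]
For a run $e_0e_1\cdots$, the sets $S_n=c_{e_0}\circ\dots\circ c_{e_{n-1}}(S)$ are non-empty, compact and decreasing. The first entry of any thread lies in $\bigcap_nS_n$. Conversely, let $r\in\bigcap_nS_n$. The sets
\[
\{m\in S^\omega\mid m_0=r\text{ and }m_j=c_{e_j}(m_{j+1})\text{ for }j<n\}
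\]
are non-empty, compact and decreasing, so some thread starts at $r$.

Tails of runs are runs. By Theorem~\ref{thm:threads}, $\G$ is therefore well-posed exactly when $\bigcap_nS_n$ is a point for every run. By compactness this means $\operatorname{diam}S_n\to0$. As $S$ is bounded and has interior, it is equivalent to $A_{e_0}\cdots A_{e_{n-1}}\to0$ along every run. Norms as in the statement imply this convergence, since they are finitely many and all equivalent.

Conversely, suppose that the products tend to $0$ along every run. Call a finite sequence of consecutive steps a path. There is $n_0$ such that every path of length $n_0$ has a non-empty initial segment whose product has Euclidean operator norm at most $\frac12$. Otherwise K\"onig's lemma would give a run with no such segment.

Given a path of length $n$, cut off such segments until fewer than $n_0$ steps remain. There are at least $n/n_0-1$ segments, and only finitely many possible remainders. So the product along the path has norm at most $\kappa\beta^n$, where $\beta=2^{-1/n_0}$ and $\kappa$ is a constant. Define
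\[
\|r\|_x=\sup\ \beta^{-n}\,|A_{e_0}\cdots A_{e_{n-1}}r|,
\]
with the supremum over all paths that end in the state $x$, including the empty one. Then $|r|\le\|r\|_x\le\kappa|r|$, so $\|\cdot\|_x$ is a norm. Appending a step $e$ at $x$ to such a path gives a path that is one step longer and ends in $x_e$. Hence $\|A_er\|_x\le\beta\|r\|_{x_e}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
By induction, $\K_n$ has moves $Y^n$, and a strategy of $\K_n$ consists of elements $\tau(h)\in\Sigma$ for $|h|<n$ and $v_{h,x}\in TM$ for $|h|=n$. The morphism $\K_{n+1}\to\K_n$ deletes the last letter of a move. On strategies it restricts $\tau$ and, by \eqref{eq:marg}, computes the values at depth $n$ from those at depth $n+1$ using \eqref{eq:V}.

So the moves have limit $Y^\omega$, and the strategies have limit $\Sigma_\omega$. Write $a|n$ for the image of $a$ in $\K_n$, and $\pr_n=(-|n,\pi_n)$ for the pair of projections. As pairs of functions,
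\begin{equation}\label{eq:pr}
\pr_{n+1}=F_\G\pr_n\circ\zeta.
\end{equation}

The recursion defining $\lambda^n$ in Lemma~\ref{lem:ext} gives
\[
L_{\K_n}(a|n,x)=\lambda^n_{\epsilon,x}=(\pi_n)_*L_\omega(a,x),
\]
so $\pr_n$ satisfies (L). We claim that, for every map $k:Y^n\to R$,
\begin{equation}\label{eq:fin}
a|n\in E_{\K_n}(x,k)\iff a\in\Phi^n\top(x,k\circ\pi_n).
\end{equation}
For $n=0$ both sides hold. For the induction step, note that $(k\circ\pi_{n+1})^y=k(y,-)\circ\pi_n$. By \eqref{eq:val}, clause (a) of Definition~\ref{def:F} is then local optimality at $(\epsilon,x)$. Clause (b) is handled by the induction hypothesis.

Since $k\circ\pi_n$ is finitary and $E_\omega\le\Phi^n\top$, it follows from \eqref{eq:fin} that each $\pr_n$ is a morphism $\G(\Efin)\to\K_n$.

Now let $\alpha^n:\HH\to\K_n$ be a cone. There is a unique pair $\alpha=(\alpha_\Sigma,\alpha_Z)$ of a function and a map with $\pr_n\circ\alpha=\alpha^n$ for all $n$. It satisfies (L), because the two sides of (L) have the same image under every $(\pi_n)_*$.

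For (E), let $\sigma\in E_\HH(x,k\circ\alpha_Z)$. There is nothing to prove unless $k$ is finitary. In that case $k=k_n\circ\pi_n$ for all large $n$, and (E) for $\alpha^n$ gives $(\alpha_\Sigma\sigma)|n\in E_{\K_n}(x,k_n)$. By \eqref{eq:fin}, $\alpha_\Sigma\sigma\in\Phi^n\top(x,k)$ for all large $n$. These sets decrease to $E_\omega(x,k)=\Efin(x,k)$. Thus $\G(\Efin)$ is the limit.

Finally, the connecting morphism $j:F_\G\K_\omega\to\K_\omega$ satisfies $\pr_{n+1}\circ j=F_\G\pr_n$ for all $n$, and these equations determine its components. By \eqref{eq:pr} they are the components of $\zeta^{-1}$.
\end{proof}

\end{document}
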